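# Online Inductive Tensor Completion with Adversarial Side Information at the $d^{k/2}$ Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inductive completion of order-$k$ tensors when there is no sampling distribution. In each round an adaptive adversary chooses $k$ side information vectors in $\mathbb R^d$ and a label. We give a deterministic polynomial-time algorithm with regret $\widetilde O(\sqrt{r^{\lceil k/2\rceil}d^{k/2}T})$ against every bounded tensor of multilinear rank $r$. The number of users and items does not enter, no incoherence is needed, and the norms of the side information and of the core tensor enter only through a logarithm. For $k=3$, the number of rounds needed falls from the $d^2$ of matrix methods to $d^{3/2}$. The exponent $k/2$ is optimal under the noisy $k$-XOR hypothesis. We also prove a tradeoff: for fixed rank and $1\le h\le d$, about $d^{k/2}/h^{k/2-1}$ rounds suffice in time $(dT)^{O(h)}$. The algorithm predicts with matrix exponentials and solves no semidefinite program.

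## 1 Introduction

In inductive matrix completion (IMC), users and items come with feature vectors, and a rating is predicted by a bilinear form $x^\top My$. Ledent, Alves, Lei and Kloft [1] studied how much arbitrary side information and arbitrary sampling cost in this model. They obtained a sample complexity of $\widetilde O(d^{3/2}\sqrt r)$ for the nuclear norm, and $\widetilde O(dr)$ after adjusting the norm to the distribution. The second rate is that of uniformly sampled completion of a $d\times d$ matrix.

This suggests a general principle: after the right adjustment, every inductive problem is as easy as the uniformly sampled problem of side length $d$. Two restrictions in [1] stand in its way. The observations are i.i.d., although the traffic of a recommender system reacts to its predictions. Only two objects interact, although ratings also depend on context. With $k\ge3$ interacting objects, computation becomes the bottleneck: even under uniform sampling, about $d^{k/2}$ noisy entries are believed necessary in polynomial time [6].

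We prove the principle without either restriction. Our contributions are as follows.

1. We give a polynomial-time online learner that needs about $\sqrt{d_1\cdots d_k}+\max_ad_a$ rounds against adversarial side information of dimensions $d_1,\dots,d_k$ (Theorem 3.1). The first term is the square root of the number of entries of the core tensor.
2. We prove a tradeoff between time and regret for every $k$, reaching about $d$ rounds in exponential time (Theorem 3.2).
3. We deduce guarantees for bounded low-rank tensors, including distribution-free risk bounds (Corollaries 3.3 and 3.4). The exponent of $d$ is conditionally optimal (Proposition 3.5).

**Table 1.** Observations needed for a fixed accuracy and rank, omitting logarithms.

| Result | Side information | Observations | Number |
|---|---|---|---|
| Adjusted trace norm [1], $k=2$ | given | i.i.d. | $d$ |
| Sum of squares [6] | none | uniform | $d^{k/2}$ |
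| Flattening and [4, 5] | given, normalised | adversarial | $d^{\lceil k/2\rceil}$ |
| Theorem 3.1 | adversarial | adversarial | $d^{k/2}$ |
| Theorem 3.2, time $(dT)^{O(h)}$ | adversarial | adversarial | $d^{k/2}/h^{k/2-1}$ |

## 2 Related work

**Matrices.** The bounds of [1] extend those of Shamir and Shalev-Shwartz [2] and Foygel et al. [3] to side information. Hazan, Kale and Shalev-Shwartz [4] treat adversarial sequences of entries. Herbster, Pasteris and Tse [5] add side information, with bounds that depend polynomially on the norms of the features and factors. Applied to a tensor, these methods pay for the longer side of a flattening.

**Tensors.** Barak and Moitra [6] reach $d^{k/2}$ for uniformly sampled entries and relate the problem to refuting random XOR formulas. Foster and Risteski [7] obtain fast rates with sum-of-squares methods. Li and Ng [8] use estimated subspaces as side information under uniform sampling.

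**Refutation.** The closest results with worst-case index sets concern semirandom XOR, in which fixed clauses receive random signs. Abascal, Guruswami and Kothari [9] reach $d^{k/2}$ clauses. Guruswami, Kothari and Manohar [10], and then Hsieh, Kothari and Mohanty [11], prove the tradeoff $d^{k/2}/h^{k/2-1}$. Schmidhuber and Hastings [12] sharpen it for random instances, and [13] gives matching sum-of-squares lower bounds. For odd $k$, the semirandom proofs partition the whole hypergraph according to frequently repeated subsets. Real feature vectors need never repeat, and an online learner cannot inspect the whole instance.

**Borrowed tools.** The matrices of Lemma A.3 are a version of the Kikuchi and bosonic matrices of [14, 15]. Applying Cauchy–Schwarz to one mode is the standard device for odd orders [16, 6]. We use Tropp's matrix supermartingale [17], and turn it into predictions as in the Burkholder method [18] and coin betting [19]. Lemma A.2 uses the selection rule of Woodruff and Yasuda [20], and Lemma A.5 is the innovations property of linear filtering [21]. The main new ingredients are the estimators of Proposition A.6 and the closing argument that uses them.

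## 3 Main results

**Setting.** Fix $k\ge2$ and a horizon $T\ge3$. In round $t$:

1. the adversary reveals $x_t^a\in\mathbb R^{d_a}$ with $\|x_t^a\|\le\rho_a$, for $a=1,\dots,k$;
2. the learner predicts $\hat y_t\in\mathbb R$;
3. the adversary reveals a convex $1$-Lipschitz loss $l_t$.

The learner knows $T$, the $d_a$ and the radii $\rho_a>0$. For a core tensor $M\in\mathbb R^{d_1\times\cdots\times d_k}$, put
$$\operatorname{Reg}(M)=\sum_{t=1}^Tl_t(\hat y_t)-\sum_{t=1}^Tl_t\big(\langle M,x_t^1\otimes\cdots\otimes x_t^k\rangle\big).$$

We measure $M$ by a nuclear norm adjusted to the sequence that actually occurs:
$$\|u\|_a=\max\Big\{\|u\|,\ \max_t|\langle u,x_t^a\rangle|\Big\},\qquad
\|M\|_{\rm adj}=\inf\Big\{\sum_s\prod_a\|u_{s,a}\|_a:\ M=\sum_s\bigotimes_au_{s,a}\Big\}.$$
Write $d=\max_ad_a$, and define the effective dimensions
$$D_a=\big\lceil d_a\log_2(1+\rho_a^2/d_a)\big\rceil,\qquad D=\max_aD_a .$$
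Scaling the features up and $M$ down shrinks the Euclidean term in $\|u\|_a$, and increases $D_a$ only logarithmically.

**Conventions.** The symbol $\lesssim$ hides constants depending only on $k$. Between symmetric matrices it refers to the positive semidefinite (PSD) order. The notation $\widetilde O$ also hides logarithms, and $\circ$ is the entrywise product. Running times count real arithmetic operations, with subgradients, matrix square roots and matrix exponentials treated as polynomial-time primitives.

**Theorem 3.1.** *Let $\mathcal D=D+\sqrt{D_1\cdots D_k}$. There is a deterministic learner, running in time $(dT)^{O_k(1)}$, such that for every adversary and simultaneously for all $M$,*
$$\operatorname{Reg}(M)\lesssim1+\|M\|_{\rm adj}\,\log T\,\sqrt{\mathcal D\,T\log\big(dT(1+\|M\|_{\rm adj})\big)}.\tag{1}$$

**Theorem 3.2.** *For every integer $1\le h\le D$, there is a deterministic learner, running in time $(dT)^{O_k(h)}$, that satisfies (1) with $\mathcal D=h(D/h)^{k/2}$.*

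**Remark.** If all $k$ feature vectors coincide, the comparators include the polynomial networks $x\mapsto\sum_sc_s\langle u_s,x\rangle^k$ of any width. Kernels are also covered, since Gram–Schmidt embeds their features in $\mathbb R^T$ online. For $\rho_a=\rho\ge1$ we always have $D_a\lesssim\rho^2$. Against a product of unit-norm factors whose observed values lie in $[-1,1]$, Theorem 3.1 therefore needs $\widetilde O(\rho^k)$ rounds. The usual bound for kernel gradient descent is $\rho^{2k}$.

Now suppose that $x_t^a$ is always a row of a side information matrix $X_a$, which has $d$ columns and any number of rows. Call $M$ a *bounded core of rank $r$* if:

- $M\in E_1\otimes\cdots\otimes E_k$ for subspaces $E_a$ of dimension at most $r\le d$; and
- $|\langle M,x^1\otimes\cdots\otimes x^k\rangle|\le1$ for all rows $x^a$ of $X_a$.

**Corollary 3.3.**

*(a) If the $X_a$ are known, a polynomial-time learner achieves, for all bounded cores of rank $r$,*
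$$\operatorname{Reg}(M)\lesssim\sqrt{r^{\lceil k/2\rceil}d^{k/2}\,T}\ \log^{7/2}(dT).$$

*(b) Suppose the $X_a$ are unknown and their rows have norm at most $1$. Given $\mathcal M\ge1$, the same bound holds for all such cores with $\|M\|_{\rm Fr}\le\mathcal M$, with an extra factor $\log^{3/4}(2\mathcal M)$.*

**Corollary 3.4.** *In either case of Corollary 3.3, for $0<\epsilon\le1$ there is $N=\widetilde O(r^{\lceil k/2\rceil}d^{k/2}/\epsilon^2)$ for which the following are achieved in polynomial time.*

*(a) From $N$ i.i.d. labelled entries with any distribution, one obtains a predictor whose expected risk exceeds that of every such core by at most $\epsilon$. The loss may be any convex $1$-Lipschitz loss.*

*(b) On any infinite sequence whose labels are within $\epsilon/2$ of the values of such a core, one errs by more than $\epsilon$ at most $N$ times.*

For $k=2$, part (a) gives the rate $rd$ of [1], without the ratio $\gamma$ between the largest and smallest feature norms in their Theorem 3.2. The hypotheses differ: [1] allows nonconvex bounded losses and constrains an averaged norm.

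The *noisy $k$-XOR hypothesis* concerns uniform tuples $(i_1,\dots,i_k)\in[d]^k$ labelled by $\prod_as_a(i_a)$, for hidden random sign vectors $s_a$. Each label is flipped with probability $1/10$. The hypothesis states that, for every fixed $\delta>0$, no polynomial-time algorithm distinguishes $d^{k/2-\delta}$ such examples from randomly labelled ones with constant advantage.

**Proposition 3.5.**

*(a) Under this hypothesis, for $k\ge3$ and fixed small $\delta>0$, no polynomial-time learner has regret $\widetilde O(\sqrt{d^{k/2-2\delta}T})$ against bounded cores of rank one, even with $X_a=I$.*

*(b) Without a bound on the $\rho_a$, every learner can be forced to have expected regret at least $T/2$ against $\{M:\|M\|_{\rm adj}\le1\}$, even with $d=2$.*

## A Proof of Theorems 3.1 and 3.2

**Preliminary discussion.** After linearising the loss, we must control $\sum_tg_t\prod_af_t^a$, where $g_t$ is a subgradient and $f_t^a=\langle u_a,x_t^a\rangle$. A matrix potential controls such sums in terms of two variances. We divide the factors into two groups and add artificial noise to one group at a time. Each noisy factor costs about $q=D/h$, so an even division costs $q^{k/2}$.

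For odd $k$, we remove one mode by Cauchy–Schwarz. This couples each round with all earlier rounds, and the noise can then accumulate along frequently sampled directions of *products* of features. The proof of Theorem 3.1 in [1] suggests treating such directions separately. Here this must be done for every subset of modes at once, and without seeing the future. We use a recursive family of linear filters.

For a set $S$ of modes, write $q_S=\prod_{a\in S}q_a$ and $f_t^S=\prod_{a\in S}f_t^a$. Empty products equal $1$.

**Theorem A.1.** *Let $\mathcal A=L\sqcup\{0\}\sqcup R$ have at most $k+1$ elements, with $L,R$ nonempty. Let $h\ge1$ be an integer, and let the numbers $q_a\ge1$ satisfy*
$$q_L=q_R\quad\text{or}\quad q_0\ge\max(q_L,q_R).\tag{A.1}$$
*Put $Q=q_0+\sqrt{q_0q_Lq_R}$. In round $t$, the learner sees vectors $\phi_t^a\in\mathbb R^{m_0}$ with $\|\phi_t^a\|^2\le hq_a$, outputs $\hat y_t$, and then sees $g_t\in[-1,1]$. Call $(f^a)_{a\in\mathcal A}$ admissible if $f_t^a=\langle\theta_a,\phi_t^a\rangle\in[-1,1]$ for all $a,t$, with $\|\theta_a\|\le1$.*

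*There is a deterministic learner, running in time $(m_0T)^{O_k(h)}$, which also outputs a final number $\Psi\ge0$ such that*
$$\sum_tg_t\hat y_t\le1-\Psi\tag{A.2}$$
*and, for every admissible family,*
$$\Big|\sum_tg_tf_t^{\mathcal A}\Big|\lesssim\log T\sqrt{TQ\Lambda},\qquad\Lambda=h\log(m_0T)+\log(1+\Psi).\tag{A.3}$$

A sequence is *predictable* if the learner can compute its $t$-th term before predicting in round $t$. A $T\times T$ matrix is predictable if the sequence of its leading $t\times t$ blocks is.

**Lemma A.2.** *For each mode $a$, there are predictable $\phi_t^a\in\mathbb R^{d_a+D_a}$ with $\|\phi_t^a\|^2\le2D_a$ and the following property. Whenever $\|u\|_a\le1$, some $\theta$ with $\|\theta\|\le1$ satisfies $\langle u,x_t^a\rangle=\langle\theta,\phi_t^a\rangle$ for all $t$.*

*Proof.* Write $x_t=x_t^a$ and start from $\Sigma_0=D_aI$. If $x_t^\top\Sigma_{t-1}^{-1}x_t>1$, select round $t$ and set $\Sigma_t=\Sigma_{t-1}+x_tx_t^\top$. Otherwise set $\Sigma_t=\Sigma_{t-1}$. In both cases $x_t^\top\Sigma_t^{-1}x_t\le1$.

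Each selection more than doubles the determinant. At a $D_a$-th selection, the AM–GM inequality would give
$$2^{D_a}<\det(\Sigma_t/D_a)\le(1+\rho_a^2/d_a)^{d_a}\le2^{D_a}.$$
So fewer than $D_a$ rounds are selected.

Let $B_t$ have $d_a+D_a$ rows: those of $\sqrt{D_a}I$, then the vectors selected up to round $t$ in order, then zeros. Then $B_t^\top B_t=B_T^\top B_t=\Sigma_t$. The vectors $\phi_t^a=\sqrt{2D_a}\,B_t\Sigma_t^{-1}x_t$ and $\theta=B_Tu/\sqrt{2D_a}$ have the required properties. □

*Proof of Theorems 3.1 and 3.2.* If $\mathcal D>T$, predict $0$. The regret is at most $T\|M\|_{\rm adj}$, which suffices. Otherwise $D\le\mathcal D\le T$. Apply Lemma A.2, and set up Theorem A.1 as follows, padding vectors with zeros where necessary.

For Theorem 3.2, put $q_a=2D/h$ and place $\lfloor k/2\rfloor$ modes in each of $L$ and $R$. If $k$ is odd, the remaining mode is mode $0$. If $k$ is even, mode $0$ is the constant $1$, with $q_0=1$.

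For Theorem 3.1, put $h=1$. Let $j\ge1$ be the least index with $D_1\cdots D_j\ge\sqrt{D_1\cdots D_k}$. In each of the groups $\{a<j\}$, $\{j\}$ and $\{a>j\}$, the product of the $D_a$ is at most $\mathcal D$. Merge each group into one mode by taking tensor products of its vectors $\phi_t^a$ and of its vectors $\theta_a$. Its parameter $q$ is the product of its $2D_a$. Let mode $0$ be the one with the largest $q$.

In both cases (A.1) holds, $hQ\lesssim\mathcal D$, and $m_0\le(d+T)^k$. Run the learner of Theorem A.1 with $g_t\in\partial l_t(\hat y_t)$. Convexity, (A.2), (A.3) and the definition of $\|\cdot\|_{\rm adj}$ give
$$\operatorname{Reg}(M)\le1-\Psi+b\sqrt{h\log(m_0T)}+b\sqrt{\log(1+\Psi)},$$
where $b$ is a constant multiple of $\|M\|_{\rm adj}\log T\sqrt{TQ}$. The case $b=0$ is immediate. For $b>0$, use $1+\Psi\le(1+b)(1+\Psi/b)$ and $\sqrt{\log(1+x)}\le1+x$ to get
$$b\sqrt{\log(1+\Psi)}-\Psi\le b\big(1+\sqrt{\log(1+b)}\big).$$
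Since $Q\lesssim T$, this proves (1). □

The proof of Theorem A.1 requires four preparatory results.

A *split form* is a multilinear form $P(v_1,\dots,v_n;w_1,\dots,w_{n'})$ whose left and right slots take vectors in $\mathbb R^m$. Given a unit vector for each slot, written $(\boldsymbol\alpha;\boldsymbol\beta)$, define
$$V(P)=\mathbb E\,P(\boldsymbol\alpha+\boldsymbol\xi;\boldsymbol\beta)^2+\mathbb E\,P(\boldsymbol\alpha;\boldsymbol\beta+\boldsymbol\xi')^2.$$
The perturbations of different slots are independent, with law $N(0,I/h)$. We call the two terms the *left* and *right variance*. This noise is used only in the analysis, with the whole transcript held fixed.

**Lemma A.3.** *From $P$ one can compute a symmetric matrix $A(P)$ of size $2(m+1)^{h(n+n')}$ with the following property. For each $(\boldsymbol\alpha;\boldsymbol\beta)$ there is a unit vector $\psi$, independent of $P$, such that*
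$$\psi^\top A(P)\psi=P(\boldsymbol\alpha;\boldsymbol\beta),\qquad\|A(P)\psi\|^2\le2^{n+n'}V(P).$$

*Proof.* Adjoin a unit vector $e_0$ orthogonal to $\mathbb R^m$. For a unit vector $\alpha$ and $x\in\mathbb R^m$, put
$$\chi_\alpha=\Big(\frac{e_0+\alpha}{\sqrt2}\Big)^{\otimes h},\qquad \mathsf a(x)=\frac2h\sum_{i=1}^hI^{\otimes(i-1)}\otimes e_0x^\top\otimes I^{\otimes(h-i)}.$$
Then $\chi_\alpha^\top\mathsf a(x)\chi_\alpha=\langle x,\alpha\rangle$. Separating equal and unequal positions in the double sums gives
$$\begin{aligned}\langle\mathsf a(x)\chi_\alpha,\mathsf a(y)\chi_\alpha\rangle&=x^\top\big[(1+\tfrac1h)\alpha\alpha^\top\big]y,\\
\langle\mathsf a(x)^\top\chi_\alpha,\mathsf a(y)^\top\chi_\alpha\rangle&=x^\top\big[(1-\tfrac1h)\alpha\alpha^\top+\tfrac2hI\big]y.\end{aligned}$$
The two bracketed matrices are at most $2\alpha\alpha^\top$ and $2\,\mathbb E(\alpha+\xi)(\alpha+\xi)^\top$ respectively.

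Using the coefficients of $P$, define
$$B=\sum_{\mathbf i,\mathbf j}P_{\mathbf i,\mathbf j}\bigotimes_{s\le n}\mathsf a(e_{i_s})^\top\otimes\bigotimes_{s\le n'}\mathsf a(e_{j_s}),\qquad\chi=\bigotimes_s\chi_{\alpha_s}\otimes\bigotimes_s\chi_{\beta_s}.$$
Then $\chi^\top B\chi=P(\boldsymbol\alpha;\boldsymbol\beta)$. The number $\|B\chi\|^2$ is the quadratic form, in the coefficients of $P$, of a tensor product of the bracketed matrices. Tensor products preserve the order on PSD matrices, so it is at most $2^{n+n'}$ times the left variance. Likewise $\|B^\top\chi\|^2$ is at most $2^{n+n'}$ times the right variance. Take
$$A(P)=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix},\qquad\psi=\frac1{\sqrt2}\begin{pmatrix}\chi\\\chi\end{pmatrix}.\qquad\square$$

From now on, $J=\lceil\log_2T\rceil$.

**Proposition A.4.** *Suppose $m\lesssim m_0+T$. Consider $O_k(J)$ predictable sequences of split forms, each with a fixed set of $O_k(1)$ slots. In time $(m_0T)^{O_k(h)}$, a learner can ensure (A.2) together with the following. For each sequence $(P_t)$ and all unit vectors $(\boldsymbol\alpha;\boldsymbol\beta)$ with $V:=\sum_tV(P_t)\lesssim T^8$,*
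$$\Big|\sum_tg_tP_t(\boldsymbol\alpha;\boldsymbol\beta)\Big|\lesssim\sqrt{\Lambda V}+\Lambda.\tag{A.4}$$
*In particular, the unit vectors may depend on the entire transcript.*

*Proof.* Let $A_t$ be the direct sum of the matrices $\pm\tau A(P_t)$, over all sequences, both signs, and $\tau\in\{2^{-i}:0\le i\le4J\}$. Its size $N_0$ satisfies $\log N_0\lesssim h\log(m_0T)$. Set
$$\Psi_t(g)=\frac1{N_0}\operatorname{Tr}\exp\Big(\sum_{s<t}g_sA_s+gA_t-\frac12\sum_{s\le t}A_s^2\Big),\qquad\hat y_t=\frac{\Psi_t(-1)-\Psi_t(1)}2.$$
Write $\Psi_t=\Psi_t(g_t)$, $\Psi_0=1$ and $\Psi=\Psi_T$. By convexity and Lemma C.1,
$$\Psi_t+g_t\hat y_t\le\tfrac12\big(\Psi_t(1)+\Psi_t(-1)\big)\le\Psi_{t-1}.$$
Summing proves (A.2).

Every eigenvalue of $\sum_t(g_tA_t-A_t^2/2)$ is at most $\log(N_0\Psi)\lesssim\Lambda$. Test the relevant blocks against the vector $\psi$ of Lemma A.3. This bounds the left side of (A.4) by a constant times $\tau V+\Lambda/\tau$, for every $\tau$ in the grid. Since $\Lambda\ge1$ and $V\lesssim T^8$, some $\tau$ is within a constant factor of $\min(1,\sqrt{\Lambda/V})$. □

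**Lemma A.5.** *Let $\Gamma$ be a predictable PSD matrix and $\lambda>0$. There is a predictable lower triangular matrix $H$ such that the predictable PSD matrices*
$$C=(I-H)\Gamma(I-H)^\top+\lambda HH^\top,\qquad\Delta=C+H(\Gamma+\lambda I)H^\top$$
*satisfy $C\preceq5\lambda I$ and $C_{tt}\le\Delta_{tt}=\Gamma_{tt}$.*

*Proof.* Let $s\sim N(0,\Gamma)$ and $e\sim N(0,\lambda I)$ be independent, and put $y=s+e$. Define $H$ by $(Hy)_t=\mathbb E[s_t\mid y_1,\dots,y_t]$. Its $t$-th row is $\Gamma_{t,\le t}(\Gamma_{\le t,\le t}+\lambda I)^{-1}$, padded with zeros.

The matrices $C$ and $\Delta-C$ are the covariances of $s-Hy$ and $Hy$. This gives the statement about diagonals.

Next, $((I-H)y)_t=\mathbb E[e_t\mid y_1,\dots,y_t]$. These variables are martingale differences, because $e_t$ is independent of $y_1,\dots,y_{t-1}$. Each has variance at most $\lambda$. Hence
$$(I-H)(\Gamma+\lambda I)(I-H)^\top\preceq\lambda I.$$
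It follows that $\|H\|\le2$ and $C\preceq5\lambda I$. □

We now build estimators of the products $f^S$ whose noise components have no direction of large variance. Put $\lambda=T/h$, and write $\operatorname{Mom}(Y)=\mathbb EYY^\top$.

**Proposition A.6.** *In the setting of Theorem A.1, there is a dimension $m$ with $T\le m\lesssim m_0+T$ such that, for every nonempty $S\subseteq\mathcal A$, one can construct in polynomial time:*

- *predictable multilinear forms $\widehat f^S_t$, with one slot $v_a\in\mathbb R^m$ for each $a\in S$;*
- *a predictable PSD matrix $C_S$ with $C_S\preceq5\lambda I$ and $(C_S)_{tt}\lesssim q_S$.*

*For each admissible family there is a unit vector $\alpha\in\mathbb R^m$ with two properties.*

*(i) If every $v_a=\alpha$, then $\widehat f^S=f^S$.*

*(ii) If $v_a=\alpha+\xi_a$ with independent $\xi_a\sim N(0,I/h)$, then there are random vectors $\eta_U$ such that*
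$$\widehat f^S=f^S+\sum_{\emptyset\ne U\subseteq S}f^{S\setminus U}\circ\eta_U,\qquad\operatorname{Mom}(\eta_U)\lesssim C_U.\tag{A.5}$$
*In particular, $\mathbb E(\widehat f_t^S)^2\lesssim q_S$.*

*Proof.* Put $n_0=|\mathcal A|+2^{|\mathcal A|}$. Concatenate the scalar $1$, the vectors $\theta_a$, and the vectors $f^S/\sqrt T$ for nonempty $S$. Each of these $n_0$ blocks has norm at most one. Divide by $\sqrt{n_0}$ and append a coordinate that makes the norm one. This defines $\alpha$. The construction below uses only the positions of the blocks, not their contents.

*Two elementary estimators.* Let $(p_{\{a\}})_t$ be $\sqrt{n_0}$ times the inner product of $\phi_t^a$ with the $\theta_a$-block of $v_a$. Put $(\Gamma_{\{a\}})_{st}=\langle\phi_s^a,\phi_t^a\rangle/h$.

For nonempty $S$, fix $a\in S$. Let $y_S$ be the $f^S$-block of $v_a$, multiplied by $\sqrt{n_0T}\prod_{b\in S\setminus\{a\}}\sqrt{n_0}\,(v_b)_1$.

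Without noise, $p_{\{a\}}=f^a$ and $y_S=f^S$. With noise,
$$\operatorname{Mom}(p_{\{a\}}-f^a)=n_0\Gamma_{\{a\}},\qquad
\operatorname{Mom}(y_S-f^S)=(\mu-1)f^S(f^S)^\top+\mu n_0\lambda I\lesssim\lambda I,\tag{A.6}$$
where $\mu=(1+n_0/h)^{|S|-1}$. The last inequality uses $\mu-1\lesssim1/h$ and $\|f^S\|^2\le T$.

*The recursion.* Proceed in order of increasing $|S|$. All products over the blocks of a partition are entrywise. For $|S|\ge2$, set
$$p_S=\sum_\pi\prod_{B\in\pi}\kappa_B,\qquad\Gamma_S=\sum_\pi\prod_{B\in\pi}\Delta_B,$$
where $\pi$ ranges over the partitions of $S$ into at least two blocks. For every nonempty $S$, let $H_S,C_S,\Delta_S$ be given by Lemma A.5 applied to $\Gamma_S$. Then set
$$\widehat f^S=p_S+H_S(y_S-p_S),\qquad
\kappa_S=\begin{cases}\widehat f^S,&|S|=1,\\H_S(y_S-p_S),&|S|\ge2.\end{cases}$$
By induction, these forms are predictable and multilinear in exactly the slots of $S$. The matrices $\Gamma_S$ are predictable and PSD by Lemma C.2, and $(\Gamma_S)_{tt}\lesssim q_S$. This gives the stated bounds on $C_S$.

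*The error.* Put $\zeta_{\{a\}}=\kappa_{\{a\}}-f^a$, and $\zeta_B=\kappa_B$ for $|B|\ge2$. Let $\eta_U$ be the sum of $\prod_{B\in\pi}\zeta_B$ over all partitions $\pi$ of $U$. By construction, $\widehat f^S$ is the sum of $\prod_{B\in\pi}\kappa_B$ over all partitions of $S$. Expanding the singleton blocks gives the identity in (A.5).

Define $\nu_{\{a\}}=p_{\{a\}}-f^a$, and $\nu_S=\eta_S-\zeta_S$ for $|S|\ge2$. Also put
$$e_S=y_S-f^S-\sum_{\emptyset\ne U\subsetneq S}f^{S\setminus U}\circ\eta_U.$$
For every nonempty $S$, we then have
$$y_S-p_S=e_S-\nu_S,\qquad\eta_S=(I-H_S)\nu_S+H_Se_S.\tag{A.7}$$
Without noise, induction shows that $\nu_S,e_S,\eta_S,\zeta_S$ all vanish. This proves (i).

With noise, we prove by induction that $\operatorname{Mom}(\eta_S)\lesssim C_S$ and $\operatorname{Mom}(\zeta_S)\lesssim\Delta_S$. We use $\operatorname{Mom}(\sum_{i\le n}Y_i)\preceq n\sum_i\operatorname{Mom}(Y_i)$, which needs no independence.

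First, $\operatorname{Mom}(e_S)\lesssim\lambda I$. This follows from (A.6), the induction hypothesis and $|f_t^{S\setminus U}|\le1$.

Second, $\operatorname{Mom}(\nu_S)\lesssim\Gamma_S$. For singletons this is (A.6). Otherwise, $\nu_S$ is the sum of $\prod_B\zeta_B$ over partitions with at least two blocks. Different blocks use independent noise, so $\operatorname{Mom}(\prod_B\zeta_B)=\prod_B\operatorname{Mom}(\zeta_B)$. The induction hypothesis and Lemma C.2 give the claim.

Equation (A.7) now yields
$$\operatorname{Mom}(\eta_S)\lesssim C_S,\qquad\operatorname{Mom}\big(H_S(y_S-p_S)\big)\lesssim H_S(\Gamma_S+\lambda I)H_S^\top.$$
The vector $\zeta_S$ is one of these two vectors, and both upper bounds are at most $\Delta_S$. This completes the induction. □

*Proof of Theorem A.1.* If $hQ>T$, output zeros and $\Psi=1$. So assume $hQ\le T$. Condition (A.1) implies
$$q_L,q_R\le Q,\qquad q_R\min(q_0,q_L)\le q_0q_L,\qquad q_L\min(q_0,q_R)\le q_0q_R.\tag{A.8}$$

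Apply Proposition A.6, and set $\widehat f^\emptyset_t=1$. Write the linear form $\widehat f_t^{\{0\}}$ as $\langle z_t,\cdot\rangle$, and let $K_{st}=\langle z_s,z_t\rangle$. Then $K=h\operatorname{Mom}(\eta_{\{0\}})$, so
$$\|K\|\lesssim T,\qquad K_{tt}\lesssim hq_0.\tag{A.9}$$
For $0\le j\le J$, let $\mathcal I_j$ partition $[T]$ into consecutive intervals of length $2^j$, the last possibly shorter. Let $K^j$ be the corresponding block diagonal part of $K$. It is predictable and PSD, and it satisfies (A.9).

**The algorithm.** Apply Proposition A.4 to two kinds of sequences.

*First kind.* For each $j$ and each nonempty $U\subseteq L$, the matrix $Z=K^j\circ C_U$ is predictable and PSD. Cholesky factorisation gives predictable vectors $w_t\in\mathbb R^T\subseteq\mathbb R^m$ with Gram matrix $Z$. Use
$$P_t=\langle w_t,v_\star\rangle\,\widehat f_t^{L\setminus U}\,\widehat f_t^R.\tag{A.10}$$
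The left slots are $v_\star$ and those of $L\setminus U$. The right slots are those of $R$. Include also the sequences obtained by exchanging $L$ and $R$.

*Second kind.* For each $j$, use
$$P_t=\widehat f_t^R(\mathbf v)\,\widehat f_t^L(\mathbf w)\sum_{s<t}K^j_{ts}\,g_s\,\widehat f_s^L(\mathbf v')\,\widehat f_s^R(\mathbf w').\tag{A.11}$$
Here $\mathbf v,\mathbf v',\mathbf w,\mathbf w'$ are disjoint groups of slots. The first two are on the left and the last two on the right.

This learner satisfies (A.2) and has the stated running time.

**The quantity to bound.** Fix a transcript and an admissible family. We may assume $\Lambda\le T$, since otherwise (A.3) is trivial. Evaluate all slots except $v_\star$ at the vector $\alpha$ of Proposition A.6. For $b\in\mathbb R^T$, put
$$\mathcal E_j(b)=(g\circ b)^\top K^j(g\circ b)=\sum_{I\in\mathcal I_j}\Big\|\sum_{s\in I}g_sb_sz_s\Big\|^2.$$
Let $F=f^L\circ f^R$ and $\Phi=\max_j\mathcal E_j(F)$. Since $f_t^0=\langle z_t,\alpha\rangle$,
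$$\Big|\sum_tg_tf_t^{\mathcal A}\Big|\le\Big\|\sum_tg_tF_tz_t\Big\|=\sqrt{\mathcal E_J(F)}\le\sqrt\Phi.$$
It suffices to prove $\Phi\lesssim J^2\Lambda TQ$.

**Step 1: the effect of noise.** We claim that, with noise in the slots of $L$,
$$\mathbb E\,\mathcal E_j(\widehat f^L\circ f^R)\lesssim\Phi+\Lambda Tq_0q_L\qquad\text{for all }j.\tag{A.12}$$
Fix a nonempty $U\subseteq L$, and let $Z=K^j\circ C_U$. By (A.9), the bounds on $C_U$, and Lemma C.2 applied in both orders,
$$Z_{tt}\lesssim hq_0q_U,\qquad\|Z\|\lesssim\min(Tq_U,\lambda hq_0)=T\min(q_U,q_0).$$
Evaluate $v_\star$ at any unit vector $\omega$. The left variances of (A.10) sum to at most a constant times
$$q_{L\setminus U}\sum_t\Big(\langle w_t,\omega\rangle^2+\frac{\|w_t\|^2}h\Big)\le q_{L\setminus U}\Big(\|Z\|+\frac{\operatorname{Tr}Z}h\Big)\lesssim Tq_0q_L.$$
The right variances sum to at most a constant times $q_R\|Z\|$, which is also $\lesssim Tq_0q_L$ by (A.8). This total is $\lesssim T^3$, so (A.4) applies.

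Put $b=f^{L\setminus U}\circ f^R$ and maximise over $\omega$. Using $\Lambda\le T$, we obtain
$$(g\circ b)^\top Z(g\circ b)=\Big\|\sum_tg_tb_tw_t\Big\|^2\lesssim\Lambda Tq_0q_L.$$
Consequently, by Lemma C.2,
$$\mathbb E\,\mathcal E_j(b\circ\eta_U)=(g\circ b)^\top\big(K^j\circ\operatorname{Mom}(\eta_U)\big)(g\circ b)\lesssim\Lambda Tq_0q_L.$$
Since $\sqrt{\mathcal E_j}$ is a seminorm, the expansion (A.5) gives (A.12). The same argument applies with $L$ and $R$ exchanged.

**Step 2: sums over the past.** For every $b\in\mathbb R^T$ and every $j$, we claim that
$$\sum_t\Big(\sum_{s<t}K^j_{ts}g_sb_s\Big)^2\lesssim JT\sum_{i<J}\mathcal E_i(b).\tag{A.13}$$
The strict lower triangle of $K^j$ equals $\sum_{i<j}N_i$. Here $N_i$ keeps the entries $K_{ts}$ for which $s$ lies in the first half, and $t$ in the second half, of one interval of $\mathcal I_{i+1}$. The halves are intervals of $\mathcal I_i$.

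An interval with halves $I,I'$ contributes to $\|N_i(g\circ b)\|^2$ the amount
$$\sum_{t\in I'}\Big\langle z_t,\sum_{s\in I}g_sb_sz_s\Big\rangle^2\le\|K\|\,\Big\|\sum_{s\in I}g_sb_sz_s\Big\|^2.$$
Thus $\|N_i(g\circ b)\|^2\lesssim T\mathcal E_i(b)$. Cauchy–Schwarz over $i$ gives (A.13).

**Step 3: closing the inequality.** In the left variance of (A.11), the perturbations of $\mathbf v$ and $\mathbf v'$ are independent. Also $\mathbb E(\widehat f_t^R)^2\lesssim q_R$ and $|f_t^L|\le1$. By (A.13) and (A.12), the left variances sum to at most a constant times
$$q_R\,J^2T\,(\Phi+\Lambda Tq_0q_L).$$
The right variances satisfy the symmetric bound. Therefore
$$V\lesssim J^2T\,(Q\Phi+\Lambda TQ^2).$$
The cruder estimate $|K_{ts}|\lesssim hq_0\le T$ gives $V\lesssim T^5q_Lq_R\le T^7$, so (A.4) applies again.

Expanding the quadratic form, with $P_t$ as in (A.11),
$$\mathcal E_j(F)=\sum_tg_t^2F_t^2K_{tt}+2\sum_tg_tP_t(\alpha,\dots,\alpha).$$
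Apply (A.4), maximise over $j$, and use $h\le\Lambda$. This yields
$$\Phi\lesssim Thq_0+\sqrt{\Lambda V}+\Lambda\lesssim J\sqrt{\Lambda TQ\,\Phi}+J\Lambda TQ.$$
Solving this quadratic inequality in $\sqrt\Phi$ gives $\Phi\lesssim J^2\Lambda TQ$. □

## B Proof of Corollaries 3.3 and 3.4 and Proposition 3.5

**Lemma B.1.** *Let the finite set $\mathcal X_a$ contain all the $x_t^a$ and support a probability measure with second moment $I$. Suppose that $M\in E_1\otimes\cdots\otimes E_k$ with $\dim E_a=r_a$, and that its values on $\prod_a\mathcal X_a$ lie in $[-1,1]$. Then*
$$\|M\|_{\rm adj}\lesssim\sqrt{r_1\cdots r_{k-1}}\ \log^{k-1}T.$$

*Proof.* For $a<k$, apply Lemma C.3 to the projection of $\mathcal X_a$ on $E_a$. This gives a measure $\pi_a$ on $\mathcal X_a$ and a basis $(b_{a,s})_s$ of $E_a$. The functions $\langle b_{a,s},\cdot\rangle$ are orthonormal in $L^2(\pi_a)$, and $\sum_s\langle b_{a,s},x\rangle^2\le r_a$ on $\mathcal X_a$.

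Write $M=\sum_{\mathbf s}b_{1,s_1}\otimes\cdots\otimes b_{k-1,s_{k-1}}\otimes c_{\mathbf s}$. Parseval's identity for $\pi_1\otimes\cdots\otimes\pi_{k-1}$ gives $\sum_{\mathbf s}\langle c_{\mathbf s},x\rangle^2\le1$ on $\mathcal X_k$. With independent standard Gaussians $\gamma_{a,s}$, put
$$u_a=\sum_s\gamma_{a,s}b_{a,s}\quad(a<k),\qquad u_k=\sum_{\mathbf s}\Big(\prod_{a<k}\gamma_{a,s_a}\Big)c_{\mathbf s}.$$
Then $M=\mathbb E\bigotimes_au_a$, so $\|M\|_{\rm adj}\le\mathbb E\prod_a\|u_a\|_a$.

Let $p=k+\log(T+1)$. By Lemma C.4, for $x\in\mathcal X_a$ the $L^p$ norm of $\langle u_a,x\rangle$ is at most $\sigma_a$, where $\sigma_a=\sqrt{pr_a}$ for $a<k$ and $\sigma_k=p^{(k-1)/2}$. The same bound holds for $\|u_a\|$ by Jensen's inequality, since $\|u_a\|^2$ is an average of $\langle u_a,x\rangle^2$ over $\mathcal X_a$. Hence $\mathbb E\|u_a\|_a^p\le(T+1)\sigma_a^p\le(e\sigma_a)^p$. Hölder's inequality completes the proof. □

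*Proof of Corollary 3.3.* First merge modes by taking tensor products of features.

- For $k=2j$, use two modes of dimension $d^j$. Their ranks are at most $r^j$.
- For $k=2j+1$, use three modes of dimensions $d^j,d,d^j$. Their ranks are at most $r^j,r,r^j$.

Below, $d_a$ and $\mathcal X_a$ denote the merged dimensions and feature sets.

For (a), restrict to the span of $\mathcal X_a$, which does not increase the ranks. Change coordinates using the approximate design of Lemma C.3. Then $\mathcal X_a$ supports a measure with second moment $I$, and we may take $\rho_a^2=2d_a$. Thus $D_a\le2d_a$.

For (b), multiply the features by $\rho_a=\mathcal M\sqrt{d_a}$ and divide $M$ by $\prod_a\rho_a$. For the analysis only, add the vectors $\sqrt{d_a}\,e_i$ to $\mathcal X_a$. Their uniform measure has second moment $I$. In the original scale they have norm $1/\mathcal M$, so all values of the core stay in $[-1,1]$. Here $D_a\lesssim d_a\log(2\mathcal M)$.

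In both cases, Lemma B.1 gives $\|M\|_{\rm adj}\lesssim\sqrt{r^{\lceil k/2\rceil}}\log^2T$. We have $\mathcal D\lesssim d^{k/2}$ in (a), and $\mathcal D\lesssim d^{k/2}\log^{3/2}(2\mathcal M)$ in (b). Apply Theorem 3.1. □

For fixed rank, the same normalisations without merging, followed by Theorem 3.2, give the last row of Table 1.

*Proof of Corollary 3.4.* For (a), run the learner on the sample. Let $\hat y_t(x)$ be the prediction it would make in round $t$ if shown $x$. This function is independent of the $t$-th example. By convexity, the expected excess risk of $N^{-1}\sum_t\hat y_t(\cdot)$ over $M$ is at most $\mathbb E\operatorname{Reg}(M)/N$.

For (b), use the absolute loss and horizon $N$. Whenever the error is at most $\epsilon$, discard the round and restore the learner's previous state. If $N$ rounds were retained, their regret would exceed $N\epsilon/2$. For $N$ of the stated order, this contradicts Corollary 3.3. □

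*Proof of Proposition 3.5.* For (a), run the learner with the absolute loss on $T=\lfloor d^{k/2-\delta}\rfloor$ examples. Score its predictions after clipping them to $[-1,1]$, which cannot increase the loss. For planted labels, the regret is $o(T)$, so the average score is at most $1/5+o(1)$ with high probability. For random labels, each score lies in $[0,2]$ and has conditional mean $1$. The average is then $1-o(1)$ with high probability. This distinguishes the two cases.

For (b), let every mode but the first be the constant $1$. The adversary maintains a nonempty open convex subset $\mathcal P$ of the unit disc. It chooses $x_t^1$ orthogonal to a nonzero point of $\mathcal P$, and so long that $\langle u,x_t^1\rangle$ takes every value in $[-1,1]$ on $\mathcal P$. After the prediction, it draws a random sign $\sigma_t$ and sets $l_t(y)=-\sigma_ty$. It then restricts $\mathcal P$ to $\{u:1/2<\sigma_t\langle u,x_t^1\rangle<1\}$.

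The learner's expected loss is zero. Any $u$ in the final set defines a core with $\|M\|_{\rm adj}\le1$ and total loss below $-T/2$. □

## C Low-level lemmas

The following facts are standard.

**Lemma C.1** ([22, 17])**.** *The map $\operatorname{Tr}\exp$ is convex on symmetric matrices. For symmetric $Y$ and $A$,*
$$\tfrac12\operatorname{Tr}e^{Y+A}+\tfrac12\operatorname{Tr}e^{Y-A}\le\operatorname{Tr}e^{Y+A^2/2}.$$

Indeed, Lieb's theorem states that $W\mapsto\operatorname{Tr}\exp(Y+\log W)$ is concave on positive definite matrices. So the left side is at most $\operatorname{Tr}\exp(Y+\log\cosh A)$, and $\log\cosh A\preceq A^2/2$.

**Lemma C.2** (Schur product theorem)**.** *Entrywise products of PSD matrices are PSD. Hence $0\preceq A\preceq A'$ and $0\preceq B\preceq B'$ imply $A\circ B\preceq A'\circ B'$. In particular, $\|A\circ B\|\le\|A\|\max_tB_{tt}$.*

**Lemma C.3** ([23, 24])**.** *A finite set $\mathcal X$ spanning $\mathbb R^n$ supports a probability measure whose second moment $\Sigma$ is invertible and satisfies $x^\top\Sigma^{-1}x\le n$ on $\mathcal X$. A measure achieving $2n$ can be computed in polynomial time.*

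**Lemma C.4** (Gaussian hypercontractivity [25])**.** *A polynomial $P$ of degree $j$ in independent standard Gaussians satisfies $\|P\|_{L^p}\le(p-1)^{j/2}\|P\|_{L^2}$ for $p\ge2$.*

## D Discussion and future directions

### D.1 On refutation

The number $\Psi$ is a computable certificate: (A.3) holds for every input, while (A.2) gives $\mathbb E\Psi\le1$ when the $g_t$ are fresh random signs. Take the features to be $\sqrt d\,e_i$. By Markov's inequality, we certify with high probability that no assignment satisfies more than a fraction $1/2+\epsilon$ of
$$\widetilde O\big(d^{k/2}h^{1-k/2}\epsilon^{-2}\big)$$
randomly signed $k$-XOR equations. This recovers the tradeoff of [10, 11] up to logarithms. It remains valid when each clause is chosen after seeing the earlier signs, and when the variables are replaced by bounded linear forms.

### D.2 Open directions

- The learner is improper, and its polynomial running time has a large exponent. Is there a practical algorithm with the same regret?
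- Proposition 3.5 concerns only the exponent of $d$. What is the best dependence on $r$ in polynomial time?
- Our norm takes a maximum over the observed features, whereas the adjusted trace norm of [1] takes an average. Which moments of the factors suffice for odd $k$?
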